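\documentclass{article}
\usepackage[top=1in, bottom=1in, left=1.5in, right=1.5in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem*{thm*}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}
\title{A double-counting proof of the continuity theorem\\ for stable marriage correspondences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Consider a marriage market with finitely many types, each having strict preferences and a positive, divisible mass. Sandholtz and Tai proved that the set of stable matchings is continuous in the masses exactly at the points where it has one element. We give a shorter proof. Its main step compares a stable matching with one in which every type of woman has become scarcer, and adds up the changes once by columns and once by rows. No improvement algorithm, support graph or lattice structure is needed. The only matching result we assume is Gale and Shapley's existence theorem for finite markets.
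\end{abstract}

\section{Introduction}

\citet{GS62} showed that every finite marriage market has a stable matching. In the stable allocation model of \citet{BB02}, individuals are replaced by types, and the mass of a type may be divided among several partners. With preferences held fixed, each vector $p$ of masses then determines a set $f(p)$ of stable matchings.

\citet{ST26} recently found where this set varies continuously with $p$. The purpose of this note is to give a simpler proof of their result.

\begin{thm*}[\citealp{ST26}]
Fix finitely many types with strict preferences, and let $p$ be a vector of positive masses. Then $f$ is both upper and lower hemicontinuous at $p$ precisely when $|f(p)|=1$.
\end{thm*}

Upper hemicontinuity is routine, as is continuity at points of uniqueness. The substance of the theorem is that lower hemicontinuity fails whenever there are two stable matchings.

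\paragraph*{The original proof.}
Sandholtz and Tai run Ba\"iou and Balinski's improvement algorithm, whose analysis draws on the man-optimal matching and the rural hospitals theorem. The algorithm supplies a stable matching with a cycle in its support graph. They show that a component containing a cycle has no unmatched mass, and so has equal masses of men and women. Finally, they upset this balance by adding mass to a man on the cycle.\footnote{One could also deduce the result from the generic uniqueness theorem of \citet[Theorem 9]{BB02}, since singletons cannot approximate two different points at once. This leaves all of the difficulty inside the cited theorem, which we do not use.}

\paragraph*{The present proof.}
We also unbalance the market, but we do so by shrinking \emph{every} type of woman, so there is no cycle to find. Compare any old stable matching with any new one. Each woman's column loses more than it gains, while each man's row gains as much as it loses. These two facts and the definition of stability imply that no man gains mass with a woman he prefers to one of his old partners (Lemma~\ref{lem:imbalance}). But of two distinct stable matchings at $p$, one offers some man just such a gain over the other. That one cannot be approximated.

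\paragraph*{Earlier ideas.}
The count is modeled on the classical proof of the decomposition lemma, which plays the men who are better off against the women who are worse off \citep{Knuth76,GS85,RS90}. \citet{BB02} and \citet{AG03} establish this opposition of interests for divisible masses. The effect of entry on side-optimal matchings is studied by \citet{GS85} and \citet{Crawford91}. In Lemma~\ref{lem:imbalance}, the strict change in every woman's mass is what lets us compare arbitrary stable matchings.

\vspace{\baselineskip}
Related phenomena appear in other models. \citet{AKL17} show that a slight imbalance nearly collapses the set of stable matchings in random markets. \citet{AL16} relate uniqueness to robustness under perturbations when a continuum of students is matched to finitely many colleges.

Section~\ref{sec:model} sets out the definitions and Section~\ref{sec:structure} proves three lemmas. Section~\ref{sec:continuity} deduces the theorem. Section~\ref{sec:discrete}, which the proof does not need, applies the count to large finite markets.

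\section{Model}\label{sec:model}

The model is that of \citet{ST26}. Let $M$ and $W$ be disjoint finite sets of types, called men and women, and let $\varnothing$ stand for remaining single. Each $m\in M$ has a strict ranking $\succ_m$ of $W\cup\{\varnothing\}$, and each $w\in W$ has a strict ranking $\succ_w$ of $M\cup\{\varnothing\}$. A \textbf{population} is a vector $p\in\mathcal P=\mathbb R_{++}^{M\cup W}$.

A \textbf{matching} is a nonnegative matrix $Q$ with rows indexed by $M\cup\{\varnothing\}$, columns indexed by $W\cup\{\varnothing\}$, and $Q_{\varnothing,\varnothing}=0$. It is \textbf{feasible} at $p$ if each row $m\in M$ sums to $p_m$ and each column $w\in W$ sums to $p_w$. Given $p$, a feasible matching is determined by the men's rows, since the column sums then fix row $\varnothing$.

The \textbf{partners} of a man $m$ in $Q$ are those $w\in W\cup\{\varnothing\}$ with $Q_{m,w}>0$. A woman's partners are defined in the same way. In particular, $\varnothing$ can be a partner.

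\begin{defn}
A type $i\in M\cup W$ \textbf{wants} $j$ at $Q$ if $i$ strictly prefers $j$ to at least one of its partners in $Q$. The matching $Q$ is \textbf{stable} if, at $Q$, no type wants $\varnothing$ (individual rationality) and no man and woman want each other (pairwise stability).
\end{defn}

Write $f(p)$ for the set of stable matchings that are feasible at $p$.

\begin{example}\label{ex:main}
We borrow the running example of \citet{ST26}. There are two types on each side, all of whom rank $\varnothing$ last, and
\[
w_1\succ_{m_1}w_2,\qquad w_2\succ_{m_2}w_1,\qquad
m_2\succ_{w_1}m_1,\qquad m_1\succ_{w_2}m_2 .
\]
When all four masses equal $1$, the stable matchings are
\[
Q^t=\bordermatrix{
 & w_1 & w_2 & \varnothing \cr
m_1 & t & 1-t & 0 \cr
m_2 & 1-t & t & 0 \cr
\varnothing & 0 & 0 & 0 \cr},
\qquad 0\le t\le 1 .
\]
\end{example}

\begin{defn}
We call $f$ \textbf{upper hemicontinuous (uhc)} at $p$ if $p^n\to p$, $Q^n\in f(p^n)$ and $Q^n\to Q$ together imply $Q\in f(p)$. We call it \textbf{lower hemicontinuous (lhc)} at $p$ if, whenever $p^n\to p$, each $Q\in f(p)$ is the limit along a subsequence of matchings $Q^n\in f(p^n)$. It is \textbf{continuous} at $p$ if both hold.
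\end{defn}

\begin{rem}
Lemma~\ref{lem:limits} below shows that $f$ is locally bounded and has compact values. These sequential definitions therefore agree with the ones stated in terms of open sets.
\end{rem}

\section{Structure of \texorpdfstring{$f(p)$}{f(p)}}\label{sec:structure}

The first two lemmas are known and serve only the routine half of the theorem. The proof of the first follows \citet{ST26}. The second is due to \citet{BB02}; for completeness we derive it from the finite case by the standard device of cloning.

\begin{lem}[Limits]\label{lem:limits}
If $p^n\to p$ in $\mathcal P$ and $Q^n\in f(p^n)$, then $(Q^n)$ is bounded and all its subsequential limits lie in $f(p)$.
\end{lem}

\begin{proof}
The entries of $Q^n$ lie between $0$ and $\max_i p^n_i$, so the sequence is bounded. Pass to a subsequence with $Q^n\to Q$. Taking limits of row and column sums shows that $Q$ is feasible at $p$. For large $n$, every positive entry of $Q$ is positive in $Q^n$, so whatever a type wants at $Q$ it also wants at $Q^n$. Since $Q^n$ is stable, so is $Q$.
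\end{proof}

\begin{lem}[Existence]\label{lem:existence}
Every $p\in\mathcal P$ admits a stable matching.
\end{lem}

\begin{proof}
By \citet{GS62}, a finite one-to-one market with strict preferences and the option of staying single has a stable matching. Apply this to $\lceil np_i\rceil$ individuals of each type $i$. Each uses the ranking of his or her type, with ties between individuals of the same type broken arbitrarily. Let $X^n$ count the resulting couples and singles by type.

If two types wanted each other at $X^n$, some individual of each would form a blocking pair. If a type wanted $\varnothing$, some individual would rather be single. Hence $X^n/n\in f(\lceil np\rceil/n)$, and Lemma~\ref{lem:limits} yields an element of $f(p)$ as $n\to\infty$.
\end{proof}

The other half of the theorem rests on the next lemma alone.

\begin{lem}[Imbalance]\label{lem:imbalance}
Let $p,q\in\mathcal P$ satisfy
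\begin{equation}\label{eq:scarce}
q_m\ge p_m\ \text{ for all }m\in M,\qquad q_w<p_w\ \text{ for all }w\in W,
\end{equation}
and let $Q\in f(p)$ and $R\in f(q)$. If a man $m$ wants $w$ at $Q$, then $R_{m,w}\le Q_{m,w}$.
\end{lem}

\begin{proof}
Call a cell \emph{gaining} if its entry rises from $Q$ to $R$, and \emph{losing} if it falls; its gain or loss is the size of the change. By \eqref{eq:scarce}, each woman's column loses strictly more than it gains, and each man's row gains at least as much as it loses. Define
\begin{align*}
A&=\{(m,w)\in M\times W:\ (m,w)\text{ is gaining and $m$ wants $w$ at }Q\},\\
B&=\{(m,w)\in M\times W:\ (m,w)\text{ is losing and $w$ wants $m$ at }R\}.
\end{align*}
The lemma asserts that $A$ is empty, so suppose it is not. Let $G$ be the total gain on $A$ and $L$ the total loss on $B$.

\emph{If a column meets $A$, all its losing cells are in $B$.} Let $(m,w)\in A$ and let $(m',w)$ be losing. Then $m'\ne m$ is a partner of $w$ in $Q$. Since $m$ wants $w$ at $Q$, stability of $Q$ forces $m'\succ_w m$. But $m$ is a partner of $w$ in $R$, so $w$ wants $m'$ at $R$. Thus $m'\ne\varnothing$ and $(m',w)\in B$. Summing over the columns that meet $A$, of which there is at least one,
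\[
G\ \le\ \text{their gains}\ <\ \text{their losses}\ \le\ L .
\]

\emph{If a row meets $B$, all its gaining cells are in $A$.} The argument is symmetric. Let $(m,w)\in B$ and let $(m,w')$ be gaining. Then $w'\ne w$ is a partner of $m$ in $R$. Since $w$ wants $m$ at $R$, stability of $R$ forces $w'\succ_m w$. But $w$ is a partner of $m$ in $Q$, so $m$ wants $w'$ at $Q$. Thus $w'\ne\varnothing$ and $(m,w')\in A$. Summing over the rows that meet $B$,
\[
L\ \le\ \text{their losses}\ \le\ \text{their gains}\ \le\ G .
\]
Together these give $G<G$, which is impossible.
\end{proof}

\section{Continuity}\label{sec:continuity}

Like \citet{ST26}, we state the theorem in two parts. The first has the same proof as in their paper.

\begin{thm}\label{thm:uhc}
At every $p\in\mathcal P$, the correspondence $f$ is uhc. It is also lhc at $p$ when $|f(p)|=1$.
\end{thm}

\begin{proof}
The first claim is part of Lemma~\ref{lem:limits}. Suppose $f(p)=\{Q\}$ and $p^n\to p$. By Lemma~\ref{lem:existence} we can pick $Q^n\in f(p^n)$. By Lemma~\ref{lem:limits} this sequence is bounded and has no subsequential limit other than $Q$, so it converges to $Q$.
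\end{proof}

\begin{thm}\label{thm:lhc}
If $p\in\mathcal P$ and $|f(p)|>1$, then $f$ is not lhc at $p$.
\end{thm}

\begin{proof}
Take distinct $Q,Q'\in f(p)$. They differ in the row of some man $m$. That row has the same sum in both, so there are $w,w'\in W\cup\{\varnothing\}$ with
\[
Q'_{m,w}>Q_{m,w}\qquad\text{and}\qquad Q_{m,w'}>Q'_{m,w'} .
\]
Exchanging $Q$ with $Q'$ and $w$ with $w'$ if necessary, assume $w\succ_m w'$. Since $Q_{m,w'}>0$, the man $m$ wants $w$ at $Q$.

For $n\ge2$, obtain $p^n$ from $p$ by multiplying every woman's mass by $1-1/n$. Then $p^n\to p$, and Lemma~\ref{lem:imbalance} gives
\[
R_{m,w}\le Q_{m,w}<Q'_{m,w}\qquad\text{for all $n$ and all }R\in f(p^n).
\]
Hence no matchings drawn from the sets $f(p^n)$ converge to $Q'$, even along a subsequence.
\end{proof}

As $f(p)$ is never empty, Theorems~\ref{thm:uhc} and~\ref{thm:lhc} complete the proof of the theorem in the introduction.

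\begin{example}
In Example~\ref{ex:main}, $m_1$ wants $w_1$ at $Q^0$. If both women's masses are reduced, however slightly, Lemma~\ref{lem:imbalance} forces $R_{m_1,w_1}=0$ in every stable matching $R$. So no $Q^t$ with $t>0$ can be approached through such populations.
\end{example}

\section{Approximation by discrete markets}\label{sec:discrete}

Lemma~\ref{lem:imbalance} also identifies the one stable matching that survives the perturbation. It is the worst one for every man, in the sense of first-order stochastic dominance.

\begin{prop}[Selection]\label{prop:selection}
For each $p\in\mathcal P$ there is $Q^*\in f(p)$ with the following property. If populations $q^n\to p$ each satisfy \eqref{eq:scarce} and $R^n\in f(q^n)$, then $R^n\to Q^*$. Moreover,
\begin{equation}\label{eq:worst}
\sum_{w\succeq_m v}Q^*_{m,w}\le\sum_{w\succeq_m v}Q_{m,w}
\qquad\text{for all }Q\in f(p),\ m\in M,\ v\in W\cup\{\varnothing\}.
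\end{equation}
\end{prop}

\begin{proof}
By Lemmas~\ref{lem:limits} and~\ref{lem:existence}, such sequences $(R^n)$ exist, are bounded, and have their subsequential limits in $f(p)$. Let $Q^*$ be any such limit, and fix $Q$, $m$ and $v$.

If $m$ wants $v$ at $Q$, then he wants every $w\succeq_m v$ at $Q$, and Lemma~\ref{lem:imbalance} gives \eqref{eq:worst} term by term in the limit. Otherwise all his partners in $Q$ are at least as good as $v$. The right side of \eqref{eq:worst} is then $p_m$, so the inequality holds again.

Two elements of $f(p)$ that both satisfy \eqref{eq:worst} have the same partial sums in every man's row, and so are equal. Thus all subsequential limits of all such sequences coincide.
\end{proof}

For $n$ large enough that $np_w>1$ for all $w\in W$, consider the finite market with $\lceil np_m\rceil$ men of each type $m$ and $\lceil np_w\rceil-1$ women of each type $w$. These counts, divided by $n$, satisfy \eqref{eq:scarce} and tend to $p$. If $X^n$ is the count matrix of any stable matching of this market, Proposition~\ref{prop:selection} gives $X^n/n\to Q^*$. So this explicit sequence of markets misses every element of $f(p)$ but one. When $|f(p)|>1$, we recover the result of \citet[Proposition 4]{ST26} that some sequence of finite markets misses some element.

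\section{Conclusion}

With finitely many types, strict preferences and positive masses, the discontinuity of the stable set at points of multiplicity follows from comparing row sums with column sums. The same perturbation, shrinking one whole side of the market, exposes it for every preference profile. Only one stable matching remains in the limit, so any others are lost.

\end{document}
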